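\documentclass[11pt]{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Approximating the Smallest Agreeable Set under Responsive Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A set of items is \emph{agreeable} if no agent strictly prefers its complement. For $n$ agents and $m$ items, the best ratio to which a smallest agreeable set can be efficiently approximated is $\Theta(m/\ln m)$ for monotonic preferences given by a value oracle, whereas $O(\ln n)$ is achievable for additive utilities. We ask what happens for \emph{responsive} preferences, the standard class between these two. We give a deterministic polynomial time $(\ln n+3)$-approximation algorithm in the value oracle model; the leading constant is optimal unless P${}={}$NP. We also prove that polynomially many queries cannot yield a ratio of $o(\ln n)$, even with unlimited computation. For a constant number of responsive agents, we give a polynomial time approximation scheme, and we show that finding an exact optimum takes exponentially many queries already for two agents.
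\end{abstract}

\section{Introduction}

Suppose that a group of $n$ agents must decide which of $m$ items to keep, and that space is scarce. A modest requirement is that every agent should like the items that are kept at least as much as those that are given up. Suksompong \cite{Suk16} called such a set \emph{agreeable} and proved that, for monotonic preferences, $\lfloor (m+n)/2\rfloor$ items always suffice. The problem of efficiently meeting this worst-case bound has since been related to consensus halving \cite{GHIMS22} and to the Kneser problem \cite{Hav22}.

A given instance may have far smaller agreeable sets, and Manurangsi and Suksompong \cite{MS17} asked how well the smallest one can be approximated. They found two very different answers. For monotonic preferences given by a value oracle, polynomially many queries cannot achieve a ratio of $o(m/\ln m)$, even for one agent; a matching algorithm appears in the journal version of their work \cite{MS19}. For additive utilities, the problem is a covering integer program. It therefore has an $O(\ln n)$-approximation \cite{KY05}, which later work on such programs sharpens to $\ln n+\ln\ln n+O(1)$ \cite{CQ19}, while a ratio of $(1-\delta)\ln n$ is NP-hard for every constant $\delta>0$ \cite{DS14,MS17}.

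The same papers use a third assumption, \emph{responsiveness}, which says that exchanging an item for a better one never hurts. They use it only for worst-case bounds, and to our knowledge its effect on approximability has not been considered. Is the logarithmic ratio due to the linear structure of additive utilities, or merely to the fact that each agent ranks the items consistently? A responsive preference may need exponentially many bits to describe, and it comes with no linear constraints to relax. The only guarantees that we know of for this class are the general $O(m/\ln m)$ and the ratio $n$ obtained by serving each agent separately. Moreover, submodularity, the other common relaxation of additivity, is of no help.\footnote{Replace each $\{0,1\}$-valued utility $f$ in the proof of \cite[Theorem~4]{MS17} by $1-2^{-|T|}(1-f(T))$. This changes neither the agreeable sets nor the information in a query. The new function is submodular: if $f(T)=0$, then adding an item gains at least $2^{-|T|-1}$ at $T$ and at most this much at any proper superset of $T$, and if $f(T)=1$, then all these gains are zero. See \cite{CE09} for related transformations.} We show that responsiveness alone gives the logarithmic ratio, with the same leading constant as additivity.

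In Section~\ref{sec:many}, we present a deterministic polynomial time $(\ln n+3)$-approximation algorithm for responsive preferences. It needs only the rankings of single items and yes/no answers on whether a set is agreeable. The main idea is to turn each ``no'' into a linear inequality, with harmonic coefficients, that the optimal set must satisfy. We analyze these inequalities by comparing them with the order statistics of exponential random variables.

In Section~\ref{sec:query}, we count queries only. Additive utilities can be learned with $mn$ queries, so their hardness is purely computational. For responsive preferences, we show that a ratio of $\Omega(\ln n)$ is unavoidable for any randomized algorithm that makes polynomially many queries, whatever its running time. The optimal ratio for this class is thus $\Theta(\ln n)$ without any complexity assumption.

In Section~\ref{sec:constant}, we fix the number of responsive agents. We give a $(1+\varepsilon)$-approximation algorithm that runs in time $m^{O(1/\varepsilon)}$, and show that for small fixed $\varepsilon$ this ratio requires $m^{\Omega(1/\varepsilon)}$ queries even for two agents. Finding an exact optimum for two agents requires exponentially many queries.

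\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$ and $y^+=\max\{y,0\}$. The set of agents is $[n]$, and $S$ is a set of $m\ge2$ items. Agent $i$ has a utility function $u_i:2^S\to[0,1]$. In the \emph{value oracle model}, a query specifies an agent $i$ and a set $T$, and returns $u_i(T)$. (A query in \cite{MS17} returns the values of all agents, which changes query counts by a factor of at most $n$.)

\begin{definition}
A set $T\subseteq S$ is \emph{agreeable to agent $i$} if $u_i(T)\ge u_i(S\setminus T)$, and \emph{agreeable} if this holds for every agent. We denote by $\OPT$ the minimum size of an agreeable set.
\end{definition}

\begin{definition}
A utility function $u$ is \emph{responsive} if, for every $T\subseteq S$ and $x\in S\setminus T$,
\begin{itemize}
\item $u(T\cup\{x\})\ge u(T)$, and
\item $u((T\setminus\{y\})\cup\{x\})\ge u(T)$ for every $y\in T$ with $u(\{x\})\ge u(\{y\})$.
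\end{itemize}
\end{definition}

From now on, all agents are responsive. The \emph{ranking} of agent $i$ lists the items in nonincreasing order of $u_i(\{x\})$, with ties broken arbitrarily. All rankings can be found with $mn$ queries. A \emph{prefix} is a possibly empty initial segment of a ranking. We say that $A$ \emph{dominates} $B$ under a ranking if $|A\cap P|\ge|B\cap P|$ for each of its prefixes $P$.

Our algorithms choose a set that is nearly agreeable and then repair it.

\begin{definition}
For $R\subseteq S$, let $R_i^{+d}$ consist of $R$ and the $d$ items outside $R$ that agent $i$ ranks highest (all items outside $R$, if there are fewer than $d$). The \emph{deficiency} $d_i(R)$ is the least $d\ge0$ such that $R_i^{+d}$ is agreeable to $i$. The \emph{completion} of $R$ is $\bigcup_{i}R_i^{+d_i(R)}$.
\end{definition}

The completion is agreeable, has size at most $|R|+\sum_i d_i(R)$, and can be computed in polynomial time. The first part of the next lemma is standard.

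\begin{lemma}\label{lem:dom}
Let $T$ be agreeable to agent $i$.
\begin{itemize}
\item[(a)] Every set that dominates $T$ under the ranking of $i$ is agreeable to $i$.
\item[(b)] For every $R\subseteq S$, we have $d_i(R)\le\max_P\left(|T\cap P|-|R\cap P|\right)$, where $P$ ranges over the prefixes of agent $i$. In particular, $d_i(R)\le|T|$.
\end{itemize}
\end{lemma}

\begin{proof}
If $A$ dominates $B$, then $A\setminus B$ dominates $B\setminus A$. So for each $j\le|B\setminus A|$, the $j$th highest item of $A\setminus B$ is ranked above the $j$th highest item of $B\setminus A$. Hence $B$ can be turned into $A$ by improving exchanges followed by additions, and $u_i(A)\ge u_i(B)$. Now if $A$ dominates $T$, then $S\setminus T$ dominates $S\setminus A$, so
\[
u_i(A)\ge u_i(T)\ge u_i(S\setminus T)\ge u_i(S\setminus A).
\]
This proves (a). For (b), let $d$ be the stated maximum. For every prefix $P$, we have $|R_i^{+d}\cap P|=\min\{|P|,|R\cap P|+d\}\ge|T\cap P|$. By (a), $R_i^{+d}$ is agreeable to $i$.
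\end{proof}

\section{Arbitrary Number of Agents}\label{sec:many}

This section is devoted to our main algorithmic result.

\begin{theorem}\label{thm:main}
For responsive preferences in the value oracle model, there is a deterministic algorithm, running in time polynomial in $m$ and $n$, that finds an agreeable set of size at most $(\ln n+3)\cdot\OPT$.
\end{theorem}

Additive utilities are responsive, so by \cite[Theorem~8]{MS17} the ratio cannot be improved to $(1-\delta)\ln n$ for any constant $\delta>0$ unless P${}={}$NP.

The algorithm keeps a weight for every item. In each round it rounds the weights to a set $R$, and then either completes $R$ cheaply or finds an inequality that tells it how to correct the weights. Several parts of this scheme are borrowed. The alternation between rounding and cutting, and the removal of surely chosen items from the inequalities, come from the knapsack cover method of Carr et al.\ \cite{CFLP00}. Rounding followed by repair is used for covering programs in \cite{Sri01,CQ19}. The weight update is that of Winnow \cite{Lit88}; Gupta, Kehne and Levin \cite{GKL21} use such updates to learn an unknown optimal cover. What we have to supply are the inequalities and their analysis.

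Fix an integer $k\in[m]$, our guess for $\OPT$, and a vector $p\in[0,1]^S$. Let $H=\{x\in S:p_x=1\}$. Given a set $R\supseteq H$, let $c_i(x)$ be the number of items of $R\setminus H$ that agent $i$ ranks strictly above $x$. For $i\in[n]$ and $s\in[k]$, define
\[
a^R_{i,s}(x)=
\begin{cases}
\dfrac{1}{s+c_i(x)} & \text{if } x\notin H \text{ and } s+c_i(x)\le k,\\[2ex]
0 & \text{otherwise,}
\end{cases}
\qquad\text{and}\qquad
W_{i,s}(R)=\sum_{x\in S}p_x\,a^R_{i,s}(x).
\]

When an agent rejects a set, we learn that it falls short of the optimal set on some prefix, but not on which. The coefficients above handle all prefixes at once.

\begin{lemma}\label{lem:cut}
Let $T$ be agreeable to agent $i$, with $|T|\le k$. If $R\supseteq H$ and $1\le s\le d_i(R)$, then $\sum_{x\in T}a^R_{i,s}(x)\ge1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dom}(b), some prefix $P$ satisfies $|T\cap P|\ge|R\cap P|+s$. Let $t=|(R\setminus H)\cap P|+s$. Since $H\subseteq R$,
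\[
|(T\setminus H)\cap P|\ge|T\cap P|-|H\cap P|\ge t.
\]
In particular, $t\le k$. Every $x\in(T\setminus H)\cap P$ has $s+c_i(x)\le t$, and hence $a^R_{i,s}(x)\ge1/t$. There are at least $t$ such items.
\end{proof}

The inequality is useful when $W_{i,s}(R)$ is small, since $p$ then puts too little mass on the items that it favors. To bound the number of pairs $(i,s)$ for which $W_{i,s}(R)$ is large, we use a classical identity.

\begin{lemma}[R\'enyi \cite{Ren53}]\label{lem:renyi}
Let $X_1,\dots,X_k$ be independent exponential random variables with mean $1$. For each $s\in[k]$, the sum $Z_s=\sum_{j=s}^kX_j/j$ has the same distribution as the $s$th largest of $X_1,\dots,X_k$.
\end{lemma}

\begin{lemma}\label{lem:exp}
Let $R$ contain each item $x$ independently with probability $p_x$. For every agent $i$ and every $\beta\ge0$,
\[
\sum_{s=1}^k\E\left[(W_{i,s}(R)-\beta)^+\right]\le ke^{-\beta}.
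\]
\end{lemma}

\begin{proof}
List the items outside $H$ in the order of agent $i$, and let $q_1,\dots,q_h$ be their probabilities. Write $W_s=W_{i,s}(R)$, and put $W_{k+1}=Z_{k+1}=0$. We prove by induction on $h$ that for every such list, every $s\in[k+1]$ and every real $b$,
\begin{equation}\label{eq:convex}
\E[(W_s-b)^+]\le\E[(Z_s-b)^+].
\end{equation}
If $h=0$ or $s=k+1$, then $W_s=0\le Z_s$. Otherwise, let $q=q_1$, and let $W'_s$ denote the corresponding variables for the list $q_2,\dots,q_h$. We have $W_s=q/s+W'_{s+1}$ if the first item is in $R$, and $W_s=q/s+W'_s$ if it is not. By the induction hypothesis,
\begin{align*}
\E[(W_s-b)^+]
&\le q\,\E[(q/s+Z_{s+1}-b)^+]+(1-q)\,\E[(q/s+Z_s-b)^+]\\
&=\E[(Y/s+Z_{s+1}-b)^+],
\end{align*}
where, according to an independent coin, $Y=q$ with probability $q$ and $Y=q+X_s$ with probability $1-q$.

We claim that $\E[(Y-y)^+]\le\E[(X_s-y)^+]$ for every real $y$. If $y\le q$, the left-hand side is $\E[Y]-y=1-y=\E[X_s-y]$. If $y>q$, it is $(1-q)e^{q-y}\le e^{-y}=\E[(X_s-y)^+]$. This proves the claim. Both $Y$ and $X_s$ are independent of $Z_{s+1}$, so we may condition on $Z_{s+1}$ and take $y=s(b-Z_{s+1})$. This gives \eqref{eq:convex}.

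Finally, summing over all order statistics of $X_1,\dots,X_k$ is the same as summing over the variables themselves. By Lemma~\ref{lem:renyi},
\[
\sum_{s=1}^k\E[(Z_s-\beta)^+]=\sum_{j=1}^k\E[(X_j-\beta)^+]=ke^{-\beta}.\qedhere
\]
\end{proof}

The numbers $W_{i,s}(R)$ depend on the preferences only through the rankings. This allows us to derandomize the choice of $R$ without further queries.

\begin{lemma}\label{lem:round}
Given the rankings, $k$, a rational vector $p$ and an integer $\beta\ge0$, one can deterministically find in polynomial time a set $R\supseteq H$ such that
\[
|R|+\left|\left\{(i,s)\in[n]\times[k]:W_{i,s}(R)\ge\beta+\tfrac54\right\}\right|\le\sum_{x\in S}p_x+nke^{-\beta}.
\]
\end{lemma}

\begin{proof}
Obtain $\widetilde W_{i,s}(R)$ from $W_{i,s}(R)$ by rounding each of its $m$ terms down to a multiple of $1/(4m)$. Then $W_{i,s}-1/4\le\widetilde W_{i,s}\le W_{i,s}$. Let
\[
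\Phi(R)=|R|+\sum_{i,s}\left(\widetilde W_{i,s}(R)-\beta\right)^+.
\]
The left-hand side of the desired inequality is at most $\Phi(R)$. For the random set of Lemma~\ref{lem:exp}, $\E[\Phi(R)]$ is at most the right-hand side. By the method of conditional expectations, it suffices to compute $\E[\Phi(R)]$ when the membership of some items outside $H$ has been fixed.

For each pair $(i,s)$, scan the ranking of agent $i$ and maintain the joint distribution of two quantities: the number of items of $R\setminus H$ seen so far, and the partial sum of $\widetilde W_{i,s}$. The first determines the next term of the sum, and the second is a multiple of $1/(4m)$ in $[0,m]$. This dynamic program has $O(m^3)$ states at each step and gives the exact conditional distribution of $\widetilde W_{i,s}(R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the empty set is agreeable, we return it. Otherwise, let
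\[
\beta=\lceil\ln n\rceil,\qquad\alpha=\beta+\frac32,\qquad\eta=\frac1{4\alpha}.
\]
For each $k\in[m]$, set $v_x=1$ for all $x\in S$, and perform at most $2km/\eta^2$ rounds of the following form.
\begin{enumerate}
\item Let $V=\sum_xv_x$ and $p_x=\min\{1,\alpha kv_x/V\}$. Compute $R$ as in Lemma~\ref{lem:round}, and find the deficiencies $d_i(R)$ using the oracle.
\item If some pair $(i,s)\in[n]\times[k]$ has $s\le d_i(R)$ and $W_{i,s}(R)<\beta+5/4$, choose one such pair and multiply every $v_x$ by $1+\eta\,a^R_{i,s}(x)$.
\item If there is no such pair, record the completion of $R$ and move on to the next $k$.
\end{enumerate}
We return the smallest recorded set. Each weight is a product of polynomially many rationals with $O(\log(mn))$ bits, so the running time is polynomial. It remains to analyze the iteration $k=\OPT$. Let $T^*$ be an optimal set.

We first show that Step~3 is reached. Consider an update, and write $a=a^R_{i,s}$. Since $a$ vanishes on $H$, and $p_x=\alpha kv_x/V$ outside $H$,
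\[
\sum_xv_xa(x)=\frac{V}{\alpha k}\,W_{i,s}(R)<\frac{V}{\alpha k}\left(\alpha-\frac14\right)=\frac{(1-\eta)V}{k}.
\]
So $V$ grows by a factor of at most $e^{\eta(1-\eta)/k}$. On the other hand, $1+\eta a(x)\ge(1+\eta)^{a(x)}$ because $a(x)\in[0,1]$. By Lemma~\ref{lem:cut}, $\prod_{x\in T^*}v_x$ grows by a factor of at least $1+\eta\ge e^{\eta-\eta^2/2}$. After $\tau$ updates, we therefore have
\[
e^{\tau(\eta-\eta^2/2)}\le\prod_{x\in T^*}v_x\le V^k\le m^ke^{\tau(\eta-\eta^2)}.
\]
Hence $\tau\le2k\ln m/\eta^2$, which is less than the number of rounds allowed.

Now consider the set $R$ at Step~3. For each $i$, we have $d_i(R)\le k$ by Lemma~\ref{lem:dom}(b), and $W_{i,s}(R)\ge\beta+5/4$ for all $s\in[d_i(R)]$. Write $\beta=\ln n+\theta$ with $\theta\in[0,1)$. Since $\sum_xp_x\le\alpha k$, Lemma~\ref{lem:round} shows that the completion has size at most
\[
|R|+\sum_id_i(R)\le\alpha k+nke^{-\beta}=\left(\ln n+\frac32+\theta+e^{-\theta}\right)k\le(\ln n+3)k,
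\]
where we used $\theta+e^{-\theta}\le1+1/e$.
\end{proof}

The proof uses agreeability only through Lemma~\ref{lem:dom}(a). It thus gives the same ratio for finding a smallest common member of any $n$ nonempty set families, provided that each family has a membership oracle and is closed upward under domination for a known ranking. For example, each agent could demand an arbitrary attainable level of a responsive utility.

\section{Unlimited Computation}\label{sec:query}

We now show that a logarithmic loss is forced by lack of information alone.

\begin{theorem}\label{thm:query}
For every constant $c>0$, there is a constant $\gamma>0$ such that the following holds for all sufficiently large $n$. For every randomized adaptive algorithm that makes at most $(mn)^c$ value queries, there is an instance with $n$ responsive agents and $m\le n^3$ items on which the algorithm outputs an agreeable set of size at most $\gamma\ln n\cdot\OPT$ with probability at most $1/n$.
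\end{theorem}

As in \cite[Theorem~4]{MS17}, we plant a small solution. Under responsiveness, however, an agent who accepts the planted set must also accept every set that dominates it, and the algorithm can learn the rankings. The next lemma isolates what is needed to keep the set hidden.

\begin{lemma}\label{lem:plant}
Let $2\le k\le M<m/2$ and $\delta>0$. Fix $n$ rankings of $S$ and a nonempty family $\mathcal T$ of sets of size $k$. Suppose that every set of size at most $M$ dominates at most $\delta|\mathcal T|$ members of $\mathcal T$ under at least one of the rankings. Then for every randomized algorithm that makes at most $Q$ queries, there is an instance with $n$ responsive agents and $\OPT\le k$ on which the algorithm outputs an agreeable set of size at most $M$ with probability at most $(Q+1)\delta$.
\end{lemma}

\begin{proof}
Let $\mathcal G_i$ consist of the sets that have size more than $M$ or dominate more than $\delta|\mathcal T|$ members of $\mathcal T$ under the $i$th ranking. Let $w_i$ be an additive function with $w_i(S)=1/2$ whose item values are positive and strictly decreasing along this ranking. For $T\in\mathcal T$, define
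\[
u_i(R)=\begin{cases}1&\text{if }R\in\mathcal G_i,\\ w_i(R)&\text{otherwise,}\end{cases}
\qquad
u_i^T(R)=\begin{cases}1&\text{if $R$ dominates $T$ under ranking $i$},\\ u_i(R)&\text{otherwise.}\end{cases}
\]
These functions are nondecreasing with respect to domination. They agree with $w_i$ on single items because $k\ge2$. Hence they are responsive. The set $T$ is agreeable in the instance $u^T$, so this instance has $\OPT\le k$.

Fix the random bits of the algorithm, run it on the instance $u$, and let $R$ be the output. Choose $T\in\mathcal T$ uniformly at random. A query $(i,A)$ of this run has a different answer under $u^T$ only if $A\notin\mathcal G_i$ and $A$ dominates $T$, which has probability at most $\delta$. So, except with probability at most $Q\delta$, the algorithm also outputs $R$ on $u^T$. If $|R|\le M$, then $R\notin\mathcal G_i$ for some $i$, whereas $S\setminus R\in\mathcal G_i$. Except with probability at most $\delta$, we then have $u_i^T(R)\le1/2<u_i^T(S\setminus R)$. The lemma follows from a union bound and averaging.
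\end{proof}

In our construction, a planted set lists the restrictions of a linear function to the lines of a grid, an encoding familiar from low-degree testing \cite{RS96}. Each agent looks at one grid point and hashes the restrictions, by their value at that point, into blocks of geometrically growing scale. For any set $R$ that is not too large, some agent will hash it so evenly that each block contains little more than one planted set's worth of its items. The order within the block will then let $R$ dominate at most one planted set there.

Let $r\ge2$ and $\rho\ge1$ be integers, and put
\[
\lambda=16r^2\rho,\qquad L=16\lambda,\qquad b=4r+2.
\]
Let $D$ be the integer with $4\lambda^2\le2^D<8\lambda^2$. A \emph{line in direction $t\in[r]$} is a subset of the grid $[2^D]^r$ obtained by fixing all coordinates except the $t$th. A \emph{label} of such a line is a function $f(z)=\sigma z_t+\nu$ on it, where $\sigma$ and $\nu$ are integers with $|\sigma|\le n$ and $|\nu|\le r2^Dn$. Two distinct labels of a line agree on at most one of its points.

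The items are the triples $(\ell,f,y)$, where $\ell$ is a line, $f$ is a label of $\ell$, and $y\in[b^L]$. The \emph{slope} of an item is the coefficient $\sigma$ of its label. Let
\[
\Omega=\left\{\omega\in\{-n,\dots,n\}^r:\omega_1+\dots+\omega_r=0\right\}.
\]
Choosing the first $r-1$ coordinates in $\{0,\dots,\lfloor n/r\rfloor\}$ shows that $|\Omega|\ge(n/r)^{r-1}$. For $\omega\in\Omega$, let $T_\omega$ consist of all items $(\ell,f,y)$ in which $f$ is the restriction of $z\mapsto\langle\omega,z\rangle$ to $\ell$. The sets $T_\omega$ are distinct. Their common size and the total number of items are, respectively,
\[
k=r2^{D(r-1)}b^L\qquad\text{and}\qquad m=k(2n+1)(r2^{D+1}n+1).
\]

A \emph{dyadic interval of depth $d$} is an interval $[(a-1)2^{-d},a2^{-d})$ with $a\in[2^d]$. We generate a random ranking from the following independent and uniform choices:
\begin{itemize}
\item a grid point $z$, whose line in direction $t$ we denote by $\ell_t$;
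\item a number $g(a)\in[0,1)$ for each integer $a$;
\item a partition of $[0,1)$ into $L$ dyadic intervals $J_1,\dots,J_L$, numbered from left to right (these partitions correspond to full binary trees with $L$ leaves, so there are at most $4^L$ of them);
\item a set $Y_{j,t}\subseteq[b^L]$ of size $b^j$ for each $j\in[L]$ and $t\in[r]$;
\item a sign $\xi_j\in\{-1,1\}$ for each $j\in[L]$.
\end{itemize}
Define the pairwise disjoint \emph{cells}
\[
C_{j,t}=\{(\ell_t,f,y):g(f(z))\in J_j,\ y\in Y_{j,t}\}.
\]
The ranking starts with the cells, in lexicographic order of $(j,t)$, and ends with the remaining items. Within $C_{j,t}$, the items appear in nondecreasing order of $\xi_j$ times their slope. All remaining ties are broken by a fixed order.

\begin{lemma}\label{lem:ranking}
Fix a set $R$ with $|R|\le\rho k$. With probability at least $\pi:=\frac14\,8^{-L}(2b)^{-rL}$, there are at most $L$ vectors $\omega\in\Omega$ such that $R$ dominates $T_\omega$ under the random ranking.
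\end{lemma}

\begin{proof}
Let $\phi_\ell(f)\in[0,1]$ be the fraction of indices $y$ with $(\ell,f,y)\in R$, and let $w(\ell)=\sum_f\phi_\ell(f)$. Call $\ell$ \emph{light} if $w(\ell)\le4r\rho$. The average of $w(\ell)$ over all lines is $|R|/k\le\rho$, so $\E[\sum_tw(\ell_t)]\le r\rho$. Hence $\ell_1,\dots,\ell_r$ are all light with probability at least $3/4$. We now expose the random choices in turn.

\medskip
(The intervals) For a dyadic interval $J$, let
\[
K(J)=\sum_{t:\ \ell_t\text{ light}}\ \sum_{\substack{f\ne f'\\ g(f(z)),\,g(f'(z))\in J}}\phi_{\ell_t}(f)\,\phi_{\ell_t}(f'),
\]
where the inner sum is over ordered pairs of labels of $\ell_t$. Call $J$ \emph{crowded} if $K(J)>1/(8r)$. This depends only on $z$ and $g$, and dyadic subintervals of an uncrowded interval are uncrowded.

Let $0\le d\le D$. Conditioned on $\ell_t$, the point $z$ is uniform on $\ell_t$. So two distinct labels of $\ell_t$ are sent to the same interval of depth $d$ with probability at most $2^{-D}+2^{-d}\le2^{1-d}$. The expected number of crowded intervals of depth $d$ is therefore at most
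\[
8r\cdot r(4r\rho)^2\,2^{1-d}=\lambda^22^{-d}.
\]
In particular, some interval of depth $D$ is crowded with probability at most $1/4$. The expected number of crowded intervals of depth at most $D$ is at most $\sum_{d\ge0}\min\{2^d,\lambda^22^{-d}\}\le4\lambda$, so there are $L$ or more of them with probability at most $1/4$.

Thus, with probability at least $1/4$, all lines $\ell_t$ are light and there are at most $L-1$ crowded intervals altogether. In this case, starting from $[0,1)$ and repeatedly halving crowded intervals gives a partition into at most $L$ uncrowded intervals. Further halving makes their number exactly $L$. With probability at least $4^{-L}$, this partition is $J_1,\dots,J_L$. Fix choices of $z$, $g$ and the partition for which all of this happens.

\medskip
(The sets $Y_{j,t}$) Fix $j$ and $t$, and let $\mu$ be the sum of $\phi_{\ell_t}(f)$ over the labels $f$ with $g(f(z))\in J_j$. Since $\phi_{\ell_t}\le1$ and $J_j$ is uncrowded, we have $\mu^2\le\mu+1/(8r)$, and hence $\mu\le1+1/(8r)$. The expectation of $|R\cap C_{j,t}|$ over $Y_{j,t}$ is $\mu b^j$. By Markov's inequality,
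\begin{equation}\label{eq:cell}
|R\cap C_{j,t}|\le\left(1+\frac1{4r}\right)b^j
\end{equation}
holds with probability at least $1-\frac{8r+1}{8r+2}=\frac1{2b}$. By independence, \eqref{eq:cell} holds for all cells with probability at least $(2b)^{-rL}$. Fix such a choice of the sets $Y_{j,t}$.

\medskip
(The signs) Let $\sigma_{j,t}$ be a median of the slopes of the items in $R\cap C_{j,t}$, so that at least half of these items have slope at most $\sigma_{j,t}$ and at least half have slope at least $\sigma_{j,t}$. Put $\sigma_{j,t}=0$ if there are no such items. With probability at least $2^{-L}$,
\begin{equation}\label{eq:sign}
\xi_j\sum_{t=1}^r\sigma_{j,t}\ge0\qquad\text{for all }j\in[L].
\end{equation}

Altogether, \eqref{eq:cell} and \eqref{eq:sign} hold with probability at least $\pi$. Assume that they do, and suppose that $R$ dominates $T_\omega$. Let $j$ be such that $g(\langle\omega,z\rangle)\in J_j$. We claim that $\omega=(\sigma_{j,1},\dots,\sigma_{j,r})$, which leaves at most $L$ possibilities for $\omega$.

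For each $t$, the set $T_\omega$ has exactly $b^j$ items in $C_{j,t}$, all of slope $\omega_t$. Fix $t$. Let $P$ be the prefix consisting of all cells before $C_{j,t}$ and the items of $C_{j,t}$ whose slope $\sigma$ satisfies $\xi_j\sigma\le\xi_j\omega_t$. Then $|R\cap P|\ge|T_\omega\cap P|=tb^j$. By \eqref{eq:cell}, the number of items of $R$ in the cells before $C_{j,t}$ is at most
\[
\left(1+\frac1{4r}\right)\left(\frac{rb^j}{b-1}+(t-1)b^j\right)\le\left(\frac14+(t-1)+\frac{r-1}{4r}\right)b^j=\left(t-\frac12-\frac1{4r}\right)b^j.
\]
It follows that
\[
|R\cap C_{j,t}\cap P|\ge\left(\frac12+\frac1{4r}\right)b^j>\frac12\,|R\cap C_{j,t}|,
\]
and so $\xi_j\sigma_{j,t}\le\xi_j\omega_t$. Summing over $t$ and using \eqref{eq:sign}, we get
\[
0\le\xi_j\sum_t\sigma_{j,t}\le\xi_j\sum_t\omega_t=0.
\]
Hence $\sigma_{j,t}=\omega_t$ for every $t$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
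Let $r=\lceil4c\rceil+3$. There is a constant $C>0$, depending only on $r$, such that $k$, $2^D$ and $1/\pi$ are at most $e^{C\rho}$ for all $\rho\ge1$. Take $\gamma=1/(5C)$ and $\rho=\lceil\gamma\ln n\rceil$. For large $n$, these three quantities are at most $n^{1/4}$, and $2\rho k<m\le n^3$.

Draw $n$ rankings independently. The probability that some set of size at most $\rho k$ fails the conclusion of Lemma~\ref{lem:ranking} under all of them is at most
\[
(m+1)^{\rho k}(1-\pi)^n\le\exp\left(O(n^{1/4}\ln^2n)-n^{3/4}\right)<1.
\]
So there are rankings to which Lemma~\ref{lem:plant} applies with $\mathcal T=\{T_\omega:\omega\in\Omega\}$, $M=\rho k$, $\delta=L/|\Omega|$ and $Q\le n^{4c}$. On the resulting instance we have $\gamma\ln n\cdot\OPT\le M$, and the algorithm outputs an agreeable set of size at most $M$ with probability at most
\[
(n^{4c}+1)\,L\,(r/n)^{r-1}=O(n^{-2}\ln n).
\]
This is at most $1/n$ for large $n$.
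\end{proof}

\section{Constant Number of Agents}\label{sec:constant}

With few agents, we can afford to guess roughly how an optimal set is spread along each ranking.

\begin{theorem}\label{thm:ptas}
For responsive preferences in the value oracle model and every $\varepsilon\in(0,1]$, there is a deterministic $(1+\varepsilon)$-approximation algorithm for the smallest agreeable set that runs in time $m^{O(n^2/\varepsilon)}$.
\end{theorem}

\begin{proof}
If the empty set is agreeable, we return it. Otherwise, for each $k\in[m]$, let $s=\lceil\varepsilon k/n\rceil$ and $h=\lfloor k/s\rfloor\le n/\varepsilon$. Enumerate all $(m+1)^{nh}$ ways to choose prefixes $P_{i,1},\dots,P_{i,h}$ for every agent $i$. For each choice, find a smallest set $R$, if there is one, such that
\[
|R\cap P_{i,j}|\ge js\qquad\text{for all }i\in[n]\text{ and }j\in[h].
\]
To do so, process the items one at a time and store a smallest set for each of the at most $(m+1)^{nh}$ possible vectors $(|R\cap P_{i,j}|)_{i,j}$. Return the smallest completion of any set $R$ found in this way. The running time is as stated.

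Let $T^*$ be an optimal set. Consider $k=|T^*|$ and the choice in which $P_{i,j}$ is the shortest prefix of agent $i$ containing $js$ items of $T^*$. Then $T^*$ satisfies the constraints, so $|R|\le k$. Let $P$ be any prefix of agent $i$, and let $j=\lfloor|T^*\cap P|/s\rfloor$. Either $j=0$ or $P\supseteq P_{i,j}$, so in both cases $|R\cap P|\ge js\ge|T^*\cap P|-(s-1)$. By Lemma~\ref{lem:dom}(b), $d_i(R)\le s-1<\varepsilon k/n$. The completion of $R$ therefore has size at most $(1+\varepsilon)k$.
\end{proof}

The exponent has to grow linearly with $1/\varepsilon$ as soon as there are two agents.

\begin{theorem}\label{thm:two}
Let $k\ge2$ and $m>2k$ be integers, and let $0\le\varepsilon<1/k$. Suppose that a randomized algorithm finds a $(1+\varepsilon)$-approximation with probability at least $1/2$ on every instance with $m$ items and two responsive agents. Then it makes at least $\binom mk/(2km)-1$ value queries in the worst case.
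\end{theorem}

\begin{proof}
Let $S=[m]$, and take the rankings $1,2,\dots,m$ and $m,m-1,\dots,1$. The sum of the elements of a $k$-element set takes at most $km$ values. So for some $\Sigma$, the family $\mathcal T$ of $k$-element sets with sum $\Sigma$ has at least $\binom mk/(km)$ members.

A set of fewer than $k$ items dominates no member of $\mathcal T$. Let $|R|=k$. If $R$ dominates $T\in\mathcal T$ under the first ranking, then for every $j$, the $j$th smallest element of $R$ is at most the $j$th smallest element of $T$. If the sum of $R$ is at least $\Sigma$, this forces $T=R$. If the sum of $R$ is at most $\Sigma$, the symmetric argument applies to the second ranking. Hence Lemma~\ref{lem:plant} applies with $M=k$ and $\delta=1/|\mathcal T|$. When $\OPT\le k$, a $(1+\varepsilon)$-approximation has size at most $k$. The number $Q$ of queries therefore satisfies $(Q+1)/|\mathcal T|\ge1/2$.
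\end{proof}

For fixed $\varepsilon\in(0,1/2)$, taking $k=\lceil1/\varepsilon\rceil-1$ gives a lower bound of $\Omega(m^{\lceil1/\varepsilon\rceil-2})$ queries. In particular, no approximation scheme in this model has running time $F(\varepsilon)\cdot m^{O(1)}$, for any function $F$. Taking $\varepsilon=0$ and $k=\lfloor(m-1)/2\rfloor$ shows that an exact algorithm needs $2^m/m^{O(1)}$ queries, so exhaustive search is optimal up to a polynomial factor.

\section{Conclusion}

We have shown that the smallest agreeable set can be approximated as well under responsive preferences as under additive utilities, up to lower order terms. The ratio $\ln n+3$ is achievable in deterministic polynomial time, and its leading constant is optimal unless P${}={}$NP. The two classes differ in the information that they require. For responsive preferences, a ratio of $\Omega(\ln n)$ is unavoidable with polynomially many queries, and exact optimization takes exponentially many queries even for two agents.

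Several questions remain. First, the items could have different costs. Our repair step relies on unit costs, and we do not know whether an $O(\ln n)$-approximation is still possible without them. Second, the constant $\gamma$ in Theorem~\ref{thm:query} decreases with $c$, and it would be interesting to determine the exact tradeoff between the number of queries and the ratio. Finally, Theorems~\ref{thm:ptas} and~\ref{thm:two} settle how the exponent of the approximation scheme depends on $\varepsilon$, but not how it depends on $n$.

\end{document}
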